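# Power-Law Recency Bias Learns Nash Equilibria of Finite Games with Robust Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Hedge with a power-law recency bias converges to the set of Nash equilibria in every *robustly unique* finite game. These are the games that have exactly one equilibrium after any trembles and almost any strategy-specific bonuses are introduced. If $n$ players with $d$ strategies each all use the rule from the first round and observe expected utilities, their play in round $t$ is an $O\big((nd)^{3/2}\log d\cdot t^{-1/(20nd)}\big)$-equilibrium. The class contains all monotone games, a neighborhood of almost every two-player zero-sum game, and Jordan's three-player matching pennies. The condition is also necessary: for any other game, no deterministic rule that is continuous in the payoffs converges uniformly over its bounded perturbations. Our rule has vanishing average regret against an adversary, at the same slow rate. A stationary variant with very long memory reaches an approximate equilibrium of any robustly unique game from every history.

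## 1 Introduction

If a game has only one equilibrium, will players who learn from experience end up playing it? Much of applied game theory proceeds as though they will. A model is shown to have a unique equilibrium, and that equilibrium becomes its prediction. The theory of learning has given this step little support.

No-regret learning controls time averages. Syrgkanis, Agarwal, Luo and Schapire [1] showed that regularized learners with a recency bias approach coarse correlated equilibrium faster than the adversarial rate. Their individual regret bound has since been improved to polylogarithmic [2] and to constant [3, 4, 5]. They also observed that recency bias steadies the strategies themselves, and asked for a precise account of this. Small regret does not supply one, since it allows strategies to cycle forever.

Global convergence of strategies, to exact or regularized equilibria, is known in zero-sum and monotone games [6, 7, 8]. It is also known under potential, supermodular or variationally stable structure [9, 10]. Even in zero-sum games, Optimistic Hedge has no game-independent rate, because it does not forget [11]. In network games, $P$-matrix conditions give uniqueness, while the accompanying convergence theorems use further assumptions [12].

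Uniqueness has long appeared insufficient. Jordan's three-player game [13] has a single equilibrium that is unstable under fictitious play, and Hart and Mas-Colell [14] used nearby games to rule out all smooth, memoryless, uncoupled dynamics. Memory helps locally. Shamma and Arslan [15] stabilized Jordan's equilibrium by anticipation, and Toonsi and Shamma [16] stabilized any regular completely mixed equilibrium with dynamics chosen for the game. Regret testing [17] converges globally in generic games, but does so by random search.

In this paper we show that uniqueness is sufficient when it survives perturbation of the game, and that Hedge needs only a different weighting of the past to exploit it.

**Contributions.** We give one rule, Power-Law Hedge, which depends on the game only through $nd$. When all players use it from the start with expected-utility feedback, it converges at a common polynomial rate in every robustly unique game (Theorem 5). To our knowledge, no regularized learning rule was known to converge throughout this class, even asymptotically. The number of rounds required is exponential in $nd$.

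We then show that the class is exact (Theorem 8). If any deterministic rule that is continuous in the payoffs converges uniformly over the bounded perturbations of a game, so does Power-Law Hedge. This holds even if the other rule is centralized and knows the game. For weighted Hedge rules that meet a linear stability requirement, a rate exponent $O(1/n)$ is unavoidable (Proposition 10).

Finally, the rule has sublinear regret against any opponent (Theorem 11). A stationary variant, with memory doubly exponential in $nd$, converges to an approximate equilibrium of any robustly unique game from every history (Theorem 12).

Several ingredients are classical. Our determinant condition is a weak form of coherent orientation [18], and we connect it to uniqueness by index theory [19]. The sector argument follows Kellogg's for $P$-matrices [20]. Fractional integration is known to enlarge the stability region of linear systems [21]. The curve our players follow is the logit path of McKelvey and Palfrey [22], and freezing slowly varying parameters is a standard method in control [23].

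## 2 Repeated Game Model and Dynamics

A game $G$ has $n\ge2$ players, each with $d\ge 2$ pure strategies and a payoff function $g_i:[d]^n\to[0,1]$. Put $N=nd$ and $L=\sqrt N$. Mixed profiles form the product of simplices $\Delta\subset\mathbb R^N$. The expected utilities

$$u_{i,a}(w)=\sum_{s_{-i}}g_i(a,s_{-i})\prod_{j\ne i}w_{j,s_j}$$

define a polynomial map $u:\mathbb R^N\to\mathbb R^N$ with Jacobian $Du$. As in [1], the players choose $w^t\in\Delta$ in round $t$, and player $i$ observes only $u_i^t=u_i(w^t)\in[0,1]^d$. We measure progress by

$$\operatorname{gap}(w)=\max_{i,a}\big(u_{i,a}(w)-\langle w_i,u_i(w)\rangle\big),$$

which vanishes exactly at Nash equilibria. Unmarked norms are Euclidean or spectral.

**Exponential weights.** For scores $\theta\in\mathbb R^N$, let $Q(\theta)\in\Delta$ be given by $Q_{i,a}(\theta)\propto e^{\theta_{i,a}}$. Since $Q_i(\theta)$ maximizes expected score plus entropy,

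$$\theta_{i,a}-\langle Q_i(\theta),\theta_i\rangle\le\ln d.\tag{1}$$

Write $F=u\circ Q$ and $J(\theta)=DF(\theta)$. Then $F$ takes values in $[0,1]^N$, and

$$\|F(\theta)\|\le L,\qquad \|J(\theta)\|\le L,\qquad \|F(\theta+v)-F(\theta)-J(\theta)v\|\le L\|v\|^2.\tag{2}$$

Indeed, each coordinate of $F$ is the mean of some $X(s)\in[0,1]$ under $s\sim Q(\theta)$. Put $\xi=\sum_j v_{j,s_j}$, so that $\operatorname{Var}\xi\le\|v\|^2$. The first two derivatives of that coordinate along $v$ are $\operatorname{Cov}(X,\xi)$ and $\mathbb E[(X-\mathbb EX)(\xi-\mathbb E\xi)^2]$. Their absolute values are at most $\|v\|$ and $\|v\|^2$.

**Robust uniqueness.** A *tremble* is a vector $\sigma\in\mathbb R_+^N$ with $|\sigma_i|:=\sum_a\sigma_{i,a}<1$ for every $i$. It turns an intended strategy $w_i$ into $y_i(w)=\sigma_i+(1-|\sigma_i|)w_i$. A *bonus* $b\in\mathbb R^N$ pays player $i$ an extra $b_{i,a}$ for choosing $a$. The *perturbation* $G^{\sigma,b}$ is the finite game with expected utilities $u(y(w))+b$.

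**Definition 1 (Robustly unique game).** $G$ is *robustly unique* if, for every tremble $\sigma$ and Lebesgue-almost every bonus $b$, the game $G^{\sigma,b}$ has exactly one Nash equilibrium.

The exceptional null set allows ties, so $G$ itself may have a continuum of equilibria.

Our analysis uses an algebraic form of this property. A *support* is a tuple $S=(S_1,\dots,S_n)$ of nonempty subsets of $[d]$, with size $|S|=\sum_i|S_i|$. Choose $a_i\in S_i$, and let $E_S$ have the columns $e_{i,a}-e_{i,a_i}$ for $a\in S_i\setminus\{a_i\}$. Define

$$D_S(w)=\det\big(-E_S^\top Du(w)E_S\big),$$

where an empty determinant equals $1$. The value does not depend on the choice of the $a_i$.

**Definition 2 (Oriented game).** $G$ is *oriented* if $D_S(w)\ge0$ for every support $S$ and every $w\in\Delta$.

**Proposition 3.** *Every robustly unique game is oriented. For a polymatrix game, and in particular for a two-player game, it suffices that $G^{0,b}$ have a unique equilibrium for almost every $b$.*

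The proof is in Appendix A, and the converse is part of Theorem 8. Here are three families of oriented games.

**Monotone games.** Suppose $\langle u(w)-u(w'),w-w'\rangle\le0$ on $\Delta$, as in zero-sum polymatrix games. Then $-E_S^\top Du\,E_S$ has a positive semidefinite symmetric part, so its determinant is nonnegative.

**Games near zero-sum.** For two players with payoff matrices $A$ and $C$, put $A_S=E_{S_1}^\top AE_{S_2}$, and define $C_S$ likewise. Then $D_S=0$ if $|S_1|\ne|S_2|$, and otherwise $D_S=\det A_S\cdot\det(-C_S)$. For almost every $A$, all the $\det A_S$ are nonzero. Hence almost every constant-sum game has a whole neighborhood of oriented games.

**Negative feedback.** Let $d=2$, and let $m_{ij}(w)$ be the derivative of $u_{i,1}-u_{i,2}$ as player $j$ shifts probability to strategy 1. Suppose the product of the $m_{ij}(w)$ around each directed cycle is nonpositive, for every $w$. Then every term in the permutation expansion of $D_S$ is nonnegative. An example is the *ring game* with strategies $\pm1$ and stakes $\gamma\in(0,1]$:

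$$g_1=\tfrac12(1-\gamma s_1s_n),\qquad g_i=\tfrac12(1+\gamma s_is_{i-1})\quad(i\ge2).$$

Jordan's game is the case $n=3$, $\gamma=1$.

## 3 Convergence to Nash Equilibrium

We first describe the algorithm. Let $\nu=1/(2N)$ and define $c_j$ by

$$\sum_{j\ge0}c_jz^j=(1-z)^{-\nu}.$$

Thus $c_0=1$ and $c_j=c_{j-1}(j-1+\nu)/j$. These numbers are positive and decreasing, and they decay like $j^{\nu-1}$.

**Definition 4 (Power-Law Hedge).** For a constant $\delta\in(0,1/5]$, set

$$H_t=2t^{1/5},\qquad \rho_t=1-1/H_t,\qquad \eta_t=\delta N^{-3/2}H_t^{-\nu/2}.$$

In round $t$, player $i$ plays $w_{i,a}^t\propto\exp(\theta^t_{i,a})$, where

$$\theta_i^t=\sum_{j=1}^{t-1}k_j^t\,u_i^{t-j},\qquad k_j^t=\eta_t\,c_{j-1}\,\rho_t^{\,j-1}.$$

An observation's weight is a power of its age, until it is forgotten at an age of about $H_t$. The total weight is

$$\beta_t:=\sum_{j\ge1}k_j^t=\eta_tH_t^\nu=\delta N^{-3/2}H_t^{1/(4N)}.$$

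**Theorem 5.** *There is an absolute constant $\delta>0$ with the following property. If all players use Power-Law Hedge from round 1 in an oriented game, and in particular in a robustly unique game, then for every $t\ge1$,*

$$\operatorname{gap}(w^t)\le\frac{\ln d+4}{\beta_t}\le\frac{N^{3/2}(\ln d+4)}{\delta}\;t^{-1/(20N)}.$$

**Remark.** By compactness, $w^t$ approaches the set of Nash equilibria, and it converges if that set is a single point. The limit inferior of the per-round welfare is therefore at least the welfare of the worst Nash equilibrium. This requires no smoothness condition on the game.

We first show that the linearized dynamics are stable at every point when the parameters are held fixed. We then show that the parameters change slowly enough for the players to follow a path of logit equilibria.

### 3.1 Stability with Frozen Parameters

**Lemma 6.** *In an oriented game, for every $\theta$ and every complex $\zeta$ with $\zeta=0$ or $|\arg\zeta|\le\pi/(2N)$,*

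$$\|(I-\zeta J(\theta))^{-1}\|\le(1+L|\zeta|)^N.$$

*Proof.* With $w=Q(\theta)$, we claim that

$$\det(I-\zeta J(\theta))=\sum_S\zeta^{|S|-n}D_S(w)\prod_i\prod_{a\in S_i}w_{i,a}.\tag{3}$$

Let $W=\operatorname{diag}(w)$, and let $P$ be the $N\times n$ matrix whose $i$th column indicates player $i$'s coordinates. Then $P^\top WP=I$, and $J=Du\cdot\Sigma$ with $\Sigma=W-WPP^\top W$. Consider

$$Z(\zeta)=\begin{pmatrix}W^{-1}-\zeta Du&P\\-P^\top&0\end{pmatrix}.$$

By Schur complements, $\det Z(0)=1/\det W$, and the upper left block of $Z(0)^{-1}$ is $\Sigma$. Therefore $\det Z(\zeta)=\det(I-\zeta J)/\det W$.

Expanding instead in the diagonal entries of $W^{-1}$ gives

$$\det Z(\zeta)=\sum_{S\subseteq[N]}\ \prod_{l\notin S}w_l^{-1}\cdot\det\begin{pmatrix}-\zeta (Du)_{SS}&P_S\\-P_S^\top&0\end{pmatrix}.$$

If $S$ misses a player, the last matrix has a zero column. Otherwise, pass to the unimodular basis formed by the columns of $E_S$ and the vectors $e_{i,a_i}$. The border $P_S$ becomes $\binom0I$, so the determinant equals $\zeta^{|S|-n}D_S(w)$. This proves (3).

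The polynomial (3) has nonnegative coefficients, constant term $1$, and degree at most $N$. In the stated sector every monomial has nonnegative real part, so $|\det(I-\zeta J)|\ge1$. The lemma follows from (2) and the singular value bound $\|X^{-1}\|\le\|X\|^{N-1}/|\det X|$. ∎

Our parameters satisfy

$$L\beta_t\le\delta H_t^{1/4},\qquad (1+2L\beta_t)^N\le(1+2\delta/N)^NH_t^{1/4}\le2H_t^{1/4}.\tag{4}$$

The power law is chosen so that the generating function of the weights lies in the sector of Lemma 6 whenever it is not small.

**Lemma 7.** *Fix an oriented game, a round $T$ and a point $\theta$. Put $H=H_T$, $r=1+1/(2H)$ and $K(z)=\sum_{j\ge1}k_j^Tz^j$. Then*

$$(I-K(z)J(\theta))^{-1}=\sum_{j\ge0}R_jz^j\qquad\text{with}\qquad\|R_j\|\le2H^{1/4}r^{-j}.$$

*Proof.* Drop the subscript $T$. We have $K(z)=\eta z(1-\rho z)^{-\nu}$. For $|z|\le r\le 5/4$, we have $|\rho z|\le1-1/(2H)$. Hence $1-\rho z$ has positive real part, and $|K(z)|\le\frac54\eta(2H)^\nu\le2\beta$.

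If $|\arg z|\le\pi/(4N)$, then $|\arg K(z)|\le\pi/(4N)+\nu\pi/2=\pi/(2N)$. Lemma 6 and (4) bound the inverse by $2H^{1/4}$.

Otherwise $|1-\rho z|\ge\sin(\pi/(4N))\ge\nu$, so $|K(z)|\le\frac54\eta\,\nu^{-\nu}\le2\eta$. Then $\|K(z)J\|\le1/2$, and the inverse has norm at most $2$.

The inverse is thus analytic and bounded by $2H^{1/4}$ on the disc $|z|\le r$. Cauchy's estimate finishes the proof. ∎

### 3.2 Following the Logit Path

Define $\theta^*(\beta)$ by $\theta^*(0)=0$ and

$$\frac{d\theta^*}{d\beta}=(I-\beta J(\theta^*))^{-1}F(\theta^*).$$

By Lemma 6, the right side is smooth, and it is bounded on bounded intervals of $\beta\ge0$. The solution therefore exists for all $\beta\ge0$. The derivative of $\theta^*-\beta F(\theta^*)$ is zero. Together with (2) and (4), this gives

$$\theta^*(\beta)=\beta F(\theta^*(\beta)),\qquad \Big\|\frac{d\theta^*}{d\beta}\Big\|\le2H_T^{1/4}L\quad\text{for }\beta\le\beta_T.\tag{5}$$

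We also need three facts about the weights. For $1\le s\le T$ and every integer $B\ge0$,

$$\beta_T-\beta_s\le\beta_T\frac{T-s}T,\qquad \sum_j|k_j^s-k_j^T|\le2\beta_T\frac{T-s}T,\qquad \sum_{j>B}k_j^T\le\rho_T^B\beta_T.\tag{6}$$

The middle sum is at most $(\eta_s-\eta_T)H_s^\nu+\eta_T(H_T^\nu-H_s^\nu)$. The first two bounds now follow because $\beta_s/\beta_T$, $\eta_T/\eta_s$ and $(H_s/H_T)^\nu$ all lie in $[s/T,1]$. The third holds because $c_j$ is decreasing.

*Proof of Theorem 5.* We show by induction on $T$ that

$$\|\theta^T-\theta^*(\beta_T)\|\le T^{-2/5}.\tag{7}$$

All constants in $O(\cdot)$ are absolute and independent of $\delta\le1/5$. Fix $T$ and write

$$H=H_T,\quad k_j=k_j^T,\quad\theta^*=\theta^*(\beta_T),\quad J=J(\theta^*),\quad\Lambda=L\beta_T\le\delta H^{1/4}.$$

For $1\le s\le T$, put $e^s=\theta^s-\theta^*$. Both $\theta^s$ and $\theta^*$ lie in $[0,\beta_T]^N$, so $\|e^s\|\le\Lambda$. This proves (7) for $T<16$.

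Let $T\ge16$ and $B=\lceil T^{3/10}\rceil$, so that $4B\le T$. With $r$ as in Lemma 7,

$$\rho_T^B\le r^{-B}\le\exp(-T^{1/10}/6).\tag{8}$$

For $T-2B\le s<T$, the induction hypothesis, (5) and (6) give

$$\|e^s\|\le s^{-2/5}+4H^{1/4}\Lambda B/T=O(T^{-2/5}).\tag{9}$$

Define the error of the frozen linear model by

$$f^s=e^s-\sum_{j=1}^{s-1}k_jJe^{s-j}.$$

Then $\|f^s\|\le\Lambda(1+\Lambda)$ for all $s\le T$. Inverting the convolution gives

$$e^T=\sum_{j=0}^{T-1}R_jf^{T-j}.\tag{10}$$

For $T-B\le s\le T$, we can bound $f^s$ more sharply. Since $\theta^*=\sum_{j\ge1}k_jF(\theta^*)$,

$$f^s=\sum_{j<s}(k_j^s-k_j)F(\theta^{s-j})+\sum_{j<s}k_j\big[F(\theta^{s-j})-F(\theta^*)-Je^{s-j}\big]-\sum_{j\ge s}k_jF(\theta^*).$$

By (6), the first sum has norm at most $2\Lambda B/T$. By (2) and (9), the terms $j\le B$ of the second sum contribute $O(\Lambda T^{-4/5})$. All remaining terms have $j>B$, and by (6) they contribute at most $\Lambda(1+\Lambda)\rho_T^B$. Using (8), we obtain $\|f^s\|=O(\Lambda T^{-7/10})$.

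Now split (10) at $j=B$. Lemma 7 and $\sum_{j\ge0}r^{-j}\le3H$ give

$$\|e^T\|\le6H^{5/4}\Big(O(\Lambda T^{-7/10})+r^{-B}\Lambda(1+\Lambda)\Big)=O(\delta H^{3/2}T^{-7/10})=O(\delta\,T^{-2/5}).$$

A sufficiently small absolute $\delta$ closes the induction.

Finally, $u^t=F(\theta^t)$, so (2), (4), (5) and (7) yield

$$\|\theta^t-\beta_tu^t\|\le(1+L\beta_t)\,t^{-2/5}\le2.$$

Substituting into (1) gives $\beta_t\operatorname{gap}(w^t)\le\ln d+4$. ∎

From now on, $\delta$ is the constant of Theorem 5.

## 4 Limits of Continuous Dynamics

We next show that no continuous rule converges uniformly over the perturbations of a larger class of games. When bonuses are bounded by $M$, we run Power-Law Hedge on utilities rescaled from $[-M,M+1]$ to $[0,1]$.

**Theorem 8.** *For a finite game $G$, the following are equivalent.*

- *(a) $G$ is robustly unique.*
- *(b) $G$ is oriented.*
- *(c) For every $\sigma$ and $M$, self-play of Power-Law Hedge in $G^{\sigma,b}$ has $\operatorname{gap}(w^t)\to0$ uniformly over $\|b\|_\infty\le M$.*
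- *(d) For every $\sigma$, $M$ and $\varepsilon>0$, there is a continuous $f:[-M,M]^N\to\Delta$ such that $f(b)$ has gap at most $\varepsilon$ in $G^{\sigma,b}$ for every $b$.*

*For polymatrix games, conditions (a), (c) and (d) may be restricted to $\sigma=0$.*

*Proof.* Proposition 3 shows that (a) implies (b). Perturbing and rescaling a game moves the evaluation point of $E_S^\top Du\,E_S$ within $\Delta$ and multiplies its columns by positive numbers. Orientation is therefore preserved, and Theorem 5 shows that (b) implies (c). For each $t$, the profile $w^t$ is continuous in $b$, so (c) implies (d). Appendix B shows that (d) implies (a), separately for each $\sigma$. ∎

**Corollary 9.** *If $G$ is not robustly unique, there are $\sigma$, $M$ and $\varepsilon>0$ with the following property. For every deterministic rule whose play in each round is continuous in the payoffs, and for every round $t$, some $G^{\sigma,b}$ with $\|b\|_\infty\le M$ has $\operatorname{gap}(w^t)>\varepsilon$.*

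The corollary concerns uniform convergence. It does not exclude randomized rules, or convergence whose speed depends on $b$, as in coordination games.

We now turn to the rate. Call a bounded nonnegative sequence $(k_j)_{j\ge1}$ *ring-stable* if, for every $\gamma\in(0,1]$, the recursion $\theta^t=\sum_jk_ju^{t-j}$ in the $n$-player ring game has no exponentially growing mode when linearized at the uniform equilibrium. By Lemma 7, the weights that Power-Law Hedge uses in any fixed round are ring-stable.

**Proposition 10.** *Let $n\ge3$ and $d=2$. Ring-stable weights satisfy*

$$\sum_{j\le t}k_j\le11\,t^{2/n}\qquad\text{for every }t\ge1.$$

*Consequently, if a weighted Hedge rule uses ring-stable weights in round $t$, then some oriented game has $\operatorname{gap}(w^t)\ge t^{-2/n}/44$.*

The proof is in Appendix C. For $d=2$, Theorem 5 has exponent $1/(40n)$, which is thus optimal up to a constant factor among these rules. The entropic algorithms of [1] with one-step or window recency bias give every past round a weight of at least $\eta$. They are therefore not ring-stable for any step size $\eta>0$.

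## 5 Robustness to Adversarial Opponents and Histories

A player cannot be sure that the others follow the rule. Power-Law Hedge remains a no-regret algorithm when they do not.

**Theorem 11.** *Against any sequence $u_i^t\in[0,1]^d$, Power-Law Hedge satisfies*

$$\max_a\sum_{t=1}^T\big(u_{i,a}^t-\langle w_i^t,u_i^t\rangle\big)=O\big(N^{3/2}\ln d\cdot T^{1-1/(20N)}\big).$$

The proof is in Appendix D.

Theorem 5 uses the fact that play begins near the logit path, so it does not cover recovery from a large disturbance. For that we pass to harmonic weights, the limiting shape of the power law as $\nu\to0$. Write $h_H=\sum_{j\le H}1/j$.

**Theorem 12.** *Fix $\beta>0$ and an integer $H$ with $h_H\ge32L\beta(1+L\beta)^N$. Let the past utilities $u^{1-H},\dots,u^0\in[0,1]^N$ be arbitrary. Suppose that from round 1 all players of an oriented game use*

$$w^t=Q(\theta^t),\qquad\theta^t=\frac{\beta}{h_H}\sum_{j=1}^H\frac{u^{t-j}}j.$$

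*Then for every $t>2H$,*

$$\|\theta^t-\theta^*(\beta)\|\le L\beta\sqrt H\;2^{-t/H}.$$

*The limiting profile does not depend on the history and has gap at most $(\ln d)/\beta$.*

The proof, in Appendix E, does not linearize the dynamics. It shows that a Hölder seminorm of the trajectory contracts, however far the trajectory is from equilibrium.

## 6 Discussion

Recency bias was used in [1] to speed up the convergence of averages. With a power-law shape, it also makes the strategies converge, uniformly over the bounded perturbations of a game whenever any deterministic continuous rule can. Three questions remain open.

**Optimal regret.** Theorem 11 is far from $O(\sqrt T)$. Can a comparably simple rule combine Theorem 5 with optimal adversarial regret?

**Faster recovery.** The memory in Theorem 12 is doubly exponential in $N$. Can the rate of Theorem 5 be attained from every history?

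**Dependence on size.** Proposition 10 assumes ring-stable weights shared by all players. Can another uncoupled rule learn robustly unique games in $\operatorname{poly}(n,d,1/\varepsilon)$ rounds?

# Supplementary Material

## A Proof of Proposition 3

Suppose $D_S(y)<0$. By continuity, we may take $y$ completely mixed. Let $\sigma$ equal $y$ off $S$ and zero on $S$. Put $w_i^\circ=(y_i-\sigma_i)/(1-|\sigma_i|)$. Then $w^\circ$ has support $S$ and $y(w^\circ)=y$.

Write $v(w)=u(y(w))$. Choose $b^\circ$ so that $v(w^\circ)+b^\circ$ equals $0$ on $S$ and $-1$ off $S$. With $\Pi_\Delta$ the Euclidean projection, define

$$\Psi_b(w)=w-\Pi_\Delta\big(w+v(w)+b\big),\qquad w\in\mathbb R^N.$$

The zeros of $\Psi_b$ are the equilibria of $G^{\sigma,b}$, and $\Psi_{b^\circ}(w^\circ)=0$. Since $\Psi_b$ differs from the identity by a bounded map, its Brouwer degree on a large ball is $+1$.

Let $V$ be the column space of $E_S$, with orthogonal projection $\Pi_V$. Near $w^\circ+v(w^\circ)+b^\circ$, the map $\Pi_\Delta$ is affine with linear part $\Pi_V$. Therefore

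$$D\Psi_{b^\circ}(w^\circ)=I-\Pi_V(I+Dv).$$

On $V\oplus V^\perp$ this matrix is block triangular, with diagonal blocks $-\Pi_VDv|_V$ and $I$. Its determinant is a positive multiple of $D_S(y)$. Thus $\Psi_{b^\circ}$ has degree $-1$ on a small ball around $w^\circ$.

Both degrees persist for $b$ near $b^\circ$. Every such game has an equilibrium inside the small ball and another outside it. This gives an open set of bonuses with multiple equilibria, so $G$ is not robustly unique.

In a polymatrix game, $u$ is affine on $\Delta$, so $D_S$ is constant. We may then take $y$ with support exactly $S$, which gives $\sigma=0$. ∎

## B Proof of Theorem 8

It remains to show that (d) implies (a). Fix $\sigma$, write $v(w)=u(y(w))$, and let $\ell$ be a Lipschitz constant of $v$ on $\Delta$.

**A continuous selection passes near every equilibrium.** Let $w^\circ$ be an equilibrium of $G^{\sigma,b^\circ}$. Take $f$ from (d) with $M=\|b^\circ\|_\infty+\ell+1$. By Brouwer's theorem, there is $w\in\Delta$ with

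$$w=f(b),\qquad b=b^\circ+(\ell+1)(w^\circ-w).$$

The approximate and exact equilibrium conditions give

$$\langle v(w)+b,\,w^\circ-w\rangle\le n\varepsilon,\qquad\langle v(w^\circ)+b^\circ,\,w-w^\circ\rangle\le0.$$

Adding them and using the Lipschitz bound yields

$$\|f(b)-w^\circ\|\le\sqrt{n\varepsilon},\qquad\|b-b^\circ\|\le(\ell+1)\sqrt{n\varepsilon}.\tag{11}$$

**Every equilibrium set is connected.** Suppose the equilibrium set of $G^{\sigma,b^\circ}$ splits into two disjoint nonempty compact sets. Give them disjoint open neighborhoods $U_1$ and $U_2$. By compactness, there is $\tau\in(0,1]$ such that, whenever $\|b-b^\circ\|\le\tau$, every profile with gap at most $\tau$ in $G^{\sigma,b}$ lies in $U_1\cup U_2$.

For small $\varepsilon$, the map $f$ sends the ball $\|b-b^\circ\|\le\tau$ into $U_1\cup U_2$. By (11), its image meets both sets. This contradicts the connectedness of the ball.

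**Almost every equilibrium set is countable.** An equilibrium with support $S$ solves

$$E_S^\top v(w)=-E_S^\top b$$

on the open face $S$. This is a smooth system with as many equations as unknowns. By Sard's theorem and the surjectivity of $E_S^\top$, for almost every $b$ the right side is a regular value for every $S$. The solutions are then isolated within each open face, and hence countable.

A nonempty countable connected subset of $\mathbb R^N$ is a single point. ∎

## C Proof of Proposition 10

Let $x_i$ be the difference between player $i$'s two scores, so that $\mathbb Es_i=\tanh(x_i/2)$. The linearized dynamics are

$$x^t=\frac\gamma2\sum_jk_j\,Cx^{t-j},$$

where $C$ is a cyclic permutation matrix with one entry negated. Put $K(z)=\sum_jk_jz^j$. A growing mode $x^t=z^{-t}x^0$, with $0<|z|<1$, exists exactly when

$$\det\big(I-\tfrac\gamma2K(z)C\big)=1+\big(\gamma K(z)/2\big)^n=0.$$

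Ring-stability therefore says that $(K/2)^n$ omits $(-\infty,-1]$ on the unit disc. Hence $\psi=\sqrt{1+(K/2)^n}$ is analytic there, has positive real part, and satisfies $\psi(0)=1$. Schwarz's lemma applied to $(\psi-1)/(\psi+1)$ gives $|\psi(r)|\le2/(1-r)$ for $0<r<1$. Thus

$$K(r)\le2\big(2/(1-r)\big)^{2/n}.$$

Take $r=1-1/(2t)$, so that $r^j\ge1/2$ for $j\le t$. Then

$$\sum_{j\le t}k_j\le2K(r)\le4(4t)^{2/n}\le11\,t^{2/n}.$$

For the second claim, give each player utility $\alpha=t^{-2/n}/11$ from the first strategy and $0$ from the second, whatever the others do. This game is oriented. The score difference in round $t$ is at most $1$, so the gap is at least $\alpha/(1+e)\ge\alpha/4$. ∎

## D Proof of Theorem 11

Drop the player index and set $u^s=0$ for $s\le0$. Partition the rounds backward from $T$ into blocks, so that the block ending at $\tau$ has length $B=\lceil\tau^{3/10}\rceil$. Fix one block, let $H,\rho,\eta,\beta$ be the parameters of round $\tau$, and define the frozen scores

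$$\vartheta^t=\sum_{j\ge1}k_j^\tau u^{t-j}\in[0,\beta]^d.$$

Write $1-(1-\rho z)^\nu=\sum_{j\ge1}p_jz^j$. Since $0<\nu<1$,

$$p_j\ge0,\qquad\sum_jp_j=1-\eta/\beta,\qquad\sum_jjp_j=\nu\rho H^{1-\nu}\le H\eta/\beta.$$

Inverting the convolution that defines $\vartheta$ gives

$$\eta u^t=\sum_jp_j(\vartheta^{t+1}-\vartheta^{t+1-j})+\frac\eta\beta\,\vartheta^{t+1}.$$

Fix a strategy $a$. The function $\phi(\theta)=\ln\sum_le^{\theta_l}-\theta_a$ is convex, has gradient $Q(\theta)-e_a$, and takes values in $[0,\beta+\ln d]$ on $[0,\beta]^d$. By convexity and (1),

$$\eta\langle Q(\vartheta^{t+1})-e_a,u^t\rangle\ge\sum_jp_j\big(\phi(\vartheta^{t+1})-\phi(\vartheta^{t+1-j})\big)-\frac\eta\beta\ln d.$$

This is a discrete form of the usual convexity inequality for fractional derivatives. When we sum over the block, the $j$th difference telescopes to at least $-j(\beta+\ln d)$. Hence

$$\sum_{t\in\text{block}}\langle e_a-Q(\vartheta^{t+1}),u^t\rangle\le H+\frac{(H+B)\ln d}\beta.$$

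The weights decrease from $\eta$, so $\|\vartheta^{t+1}-\vartheta^t\|_\infty\le\eta$. By (6), $\|\theta^t-\vartheta^t\|_\infty\le2\beta B/\tau$ in the block. The map $\theta\mapsto\langle Q(\theta),u^t\rangle$ is $1$-Lipschitz in $\|\cdot\|_\infty$. The regret in the block is therefore at most

$$H+\frac{(H+B)\ln d}\beta+B\Big(\eta+\frac{2\beta B}\tau\Big).$$

We have $\eta\le1/\beta$, $H/B\le2\tau^{-1/10}$ and $\beta=O(\tau^{1/80})$, so this is $O(B\ln d/\beta_\tau)$. Since $\beta_t$ increases, the total regret is $O\big(\sum_{t\le T}\ln d/\beta_t\big)$, which is the stated bound. ∎

## E Proof of Theorem 12

Put $\eta=\beta/h_H$ and $\kappa=(1+L\beta)^N$, so that $16\eta L\kappa\le1/2$.

Hadamard's global inverse theorem says that a $C^1$ map $\mathbb R^N\to\mathbb R^N$ whose Jacobians have uniformly bounded inverses is a diffeomorphism. Its inverse is then Lipschitz with the same bound. By Lemma 6, for every $\beta'\in[0,\beta]$ and all $\theta,\theta'$,

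$$\|\theta-\theta'\|\le\kappa\,\big\|(\theta-\beta'F(\theta))-(\theta'-\beta'F(\theta'))\big\|.\tag{12}$$

Define

$$\omega_t=\max_{1\le\ell\le H}\frac{\|\theta^t-\theta^{t-\ell}\|}{\sqrt\ell}\quad(t>H),\qquad\Omega_t=\max_{t-H\le s\le t}\omega_s\quad(t>2H).$$

All scores lie in $[0,\beta]^N$, so $\omega_t\le L\beta$.

Fix $t>2H$ and $1\le\ell\le H$. Put $\beta'=\sum_{j\le\ell}\eta/j$. Let $v_j=\eta/j$ for $\ell<j\le H$, and $v_j=0$ for all other integers $j$. For $s\in\{t,t-\ell\}$,

$$\theta^s-\beta'F(\theta^s)=\sum_{j=1}^{\ell}\frac\eta j\,(u^{s-j}-u^s)+\sum_jv_ju^{s-j}.\tag{13}$$

Every utility here has a positive time index, so it equals $F$ of the corresponding score.

**Recent rounds.** For each of the two values of $s$, the first sum in (13) has norm at most

$$\eta L\Omega_t\sum_{j\le\ell}j^{-1/2}\le2\eta L\Omega_t\sqrt\ell.$$

**Older rounds.** Since $\sum_j(v_j-v_{j-\ell})=0$, the second sums at $s=t$ and $s=t-\ell$ differ by

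$$\sum_j(v_j-v_{j-\ell})(u^{t-j}-u^t).$$

Only $\ell<j\le H+\ell$ contribute. Splitting such a lag into at most two lags of length at most $H$ gives $\|u^{t-j}-u^t\|\le2L\Omega_t\sqrt j$. We bound $\sum_j|v_j-v_{j-\ell}|\sqrt j$ over three ranges.

- For $\ell<j\le2\ell$, each term is at most $\eta/\sqrt\ell$, for a total of at most $\eta\sqrt\ell$.
- For $2\ell<j\le H$, each term is at most $2\eta\ell j^{-3/2}$, for a total of at most $3\eta\sqrt\ell$.
- At most $\ell$ terms remain. Each is at most $2\eta/\sqrt\ell$, for a total of at most $2\eta\sqrt\ell$.

The second sums thus differ by at most $12\eta L\Omega_t\sqrt\ell$.

**Contraction.** Subtract the two instances of (13) and apply (12):

$$\|\theta^t-\theta^{t-\ell}\|\le16\eta L\kappa\,\Omega_t\sqrt\ell\le\tfrac12\Omega_t\sqrt\ell.$$

Hence $\omega_t\le\Omega_t/2$, which forces $\omega_t\le\frac12\max_{t-H\le s<t}\omega_s$. By induction, $\omega_t\le L\beta\,2^{2-t/H}$.

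Finally, (13) with $s=t$ and $\ell=H$ gives $\|\theta^t-\beta F(\theta^t)\|\le2\eta L\sqrt H\,\omega_t$. Applying (12) to $\theta^t$ and $\theta^*(\beta)$ yields

$$\|\theta^t-\theta^*(\beta)\|\le2\eta L\kappa\sqrt H\,\omega_t\le L\beta\sqrt H\,2^{-t/H}.$$

The bound on the limiting gap follows from (1) and $\theta^*(\beta)=\beta F(\theta^*(\beta))$. ∎
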